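\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Short proofs for preemptive scheduling with parallel solutions \\ on two identical machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a deterministic online algorithm builds two preemptive schedules on two identical machines, and pays the smaller of their makespans. Epstein proved that the best competitive ratio is $\sqrt5-1$, and that it is $6-2\sqrt6$ if job sizes are non-increasing. We give short proofs of both results. The two algorithms place every job by one rule, and the two lower bounds follow from one pigeonhole argument. For non-increasing sizes, the proof extends to any number $M$ of schedules on two machines, and gives the tight ratio $2q/(1+q)$, where $q=(3/2)^{1/M}$.
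\end{abstract}

\section{Introduction}
In online preemptive scheduling on two identical machines, the input is a list of jobs with positive sizes $p_1,p_2,\ldots$. Before the next job is revealed, job $j$ must be given time intervals of total length $p_j$ on the machines, and this decision is final. A machine cannot run two jobs at once, and a job cannot run on both machines at once. Idle time is allowed. The resulting schedule is called a \emph{solution}, and its \emph{makespan} is the time at which all work ends.

Let $W_j=p_1+\cdots+p_j$, and let $\OPT_j$ be the optimal offline makespan of the first $j$ jobs, where $W_0=\OPT_0=0$. For a whole input $I$ we write $W(I)$ and $\OPT(I)$. The only outside result that we use is McNaughton's formula \cite{McN},
$$\OPT_j=\max\{W_j/2,\ p_1,\ldots,p_j\}\ .$$

An algorithm with $M$ \emph{parallel solutions} assigns every job in each of $M$ schedules, and its cost is the smallest of their makespans. Its competitive ratio is the supremum, over inputs $I$, of its cost divided by $\OPT(I)$. All algorithms in this paper are deterministic. An input is \emph{sorted} if its sizes are non-increasing.

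With one solution, the tight ratio for two machines is $\frac43$ in general \cite{CVW} and $\frac65$ for sorted inputs \cite{SSW}. Optimal algorithms with one solution are known even for uniformly related machines \cite{EJS,ES11}. Parallel solutions were introduced for the non-preemptive problem by Kellerer, Kotov, Speranza, and Tuza \cite{KKST}, who found the tight ratio $\frac43$ for two machines and two solutions. Albers and Hellwig \cite{AH} studied that problem on any number of machines, and Epstein \cite{Ord} studied its ordinal version.

The closest work is that of Epstein \cite{Eps}, who determined the tight preemptive ratios for two machines and two solutions: $\sqrt5-1$ in general, and $6-2\sqrt6$ for sorted inputs. We know of no other proof of these theorems. Her algorithms steer both solutions toward prescribed ratios between the machine loads. This takes several assignment rules, each of which has to be checked for validity and for preserving the invariants.

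\medskip
\noindent{\bf Our results.} We prove both theorems, including the lower bounds, in Sections \ref{unso} and \ref{sor}. The simplification comes from using a single assignment rule: fill the first machine up to a threshold, and put the rest of the job on the second machine. Its validity is checked once, in Section \ref{tools}.

For arbitrary sizes, the reserve solution does not need to be balanced at all. It is called upon only when all earlier jobs together fit below the new threshold. This removes the upper bound on its makespan that is maintained in \cite{Eps}. Our rule also needs neither the subcases for small jobs nor the fictitious job used there for very large ones.

For sorted inputs, we show that one solution can meet any non-decreasing thresholds $T_j\geq p_1$ that satisfy $T_{j-1}+T_j\geq W_j$. After this, the analysis of the two solutions does not involve loads. The proof in \cite{Eps} uses a separate algorithm when $p_2\leq 0.4\,p_1$, a special assignment of the second job, an auxiliary load ratio of $3:2$, and a number of numerical estimates. None of these is needed here. The same argument also gives the tight ratio for sorted inputs and every $M$ (Section \ref{many}), which to our knowledge is new for $M\geq3$. Table \ref{tab} lists the bounds.

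\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{||c||c||c||c||}
\hline
input & one solution & two solutions & $M$ solutions\\
\hline\hline
unsorted & $4/3$ \ \cite{CVW} & $\sqrt5-1$ \ \cite{Eps} & -- \\ \hline
sorted & $6/5$ \ \cite{SSW} & $6-2\sqrt6$ \ \cite{Eps} & $2q/(1+q)$, \ $q=(3/2)^{1/M}$\\
\hline
\end{tabular}
\caption{\label{tab} Tight deterministic ratios for preemptive scheduling on two identical machines. The bounds in the last two columns are proved in this paper.}
\end{table}

Several ingredients are borrowed. From \cite{Eps} we take the constants, the conditions for swapping the solutions, the three load bounds of Section \ref{unso} with the calculation for a large job, and the job sizes in the lower bounds for two solutions (we replace her infinitesimal jobs by two unit jobs). Swapping a good solution with one that piles jobs on a single machine goes back to \cite{KKST}. Our assignment rule is McNaughton's wrap-around rule with a moving threshold, and such thresholds are standard in preemptive online scheduling \cite{CVW,EJS}. The inequality behind Lemma \ref{pigeon} is a two-machine form of the usual lower bound argument for one solution \cite{CVW,Sg,EpS}.

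\section{Two lemmas}\label{tools}
The first lemma gives all of our lower bounds.

\begin{lemma}\label{pigeon}
Let $I_0,\ldots,I_M$ be non-empty inputs. Suppose that for all $k<\ell$ there are a common prefix $J$ of $I_k$ and $I_\ell$, and a job of $I_\ell$ outside $J$, of size $p$, such that
\begin{equation}\label{conflict}
W(J)+p\ \geq\ R\cdot\big(\OPT(I_k)+\OPT(I_\ell)\big)\ .
\end{equation}
Then every algorithm with $M$ solutions has cost at least $R\cdot\OPT(I_i)$ on some $I_i$.
\end{lemma}
\begin{proof}
By the pigeonhole principle, one of the $M$ solutions is the best one for two inputs $I_k$ and $I_\ell$, where $k<\ell$. Let $C_k$ and $C_\ell$ be its makespans on them. This solution schedules $J$ identically in both runs. Let $t$ be the total time during which both machines run jobs of $J$. Then $W(J)\leq C_k+t$. The job of size $p$ cannot run during that time, so $t+p\leq C_\ell$. Hence $W(J)+p\leq C_k+C_\ell$, and the statement follows from \eqref{conflict}.
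\end{proof}

The second lemma concerns the assignment rule. Our solutions have no idle time. A solution with \emph{loads} $x$ and $y$ occupies $[0,x)$ on the first machine and $[0,y)$ on the second, and it will always satisfy $y\leq x$. Before job $j$ we have $x+y=W_{j-1}$. To \emph{assign job $j$ with threshold $T$} is to run it during $[x,x')$ on the first machine and during $[y,y')$ on the second, where
\begin{equation}\label{rule}
x'=\min\{x+p_j,\,T\}\ ,\qquad y'=W_j-x'=\max\{y,\,W_j-T\}\ .
\end{equation}
We call $T$ \emph{admissible} if $x\leq T$ and $y+p_j\leq T$. In particular, $T=\infty$ is admissible, and it puts the whole job on the first machine.

\begin{lemma}\label{wrap}
An assignment with an admissible threshold $T$ is valid, and it leaves $y'\leq x'\leq T$.
\end{lemma}
\begin{proof}
We have $W_j-T=x+(y+p_j-T)\leq x$, and therefore $y\leq y'\leq x\leq x'\leq T$. So the two intervals are disjoint, and their total length is $W_j-W_{j-1}=p_j$.
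\end{proof}

\section{Two solutions, arbitrary sizes}\label{unso}
Let $\varphi=\frac{1+\sqrt5}{2}$ and $R=\frac2\varphi=\sqrt5-1$. We use the identities $\frac1\varphi+\frac1{\varphi^2}=1$ and $R-1=\frac1{\varphi^3}$.

\begin{proposition}\label{lb1}
Every algorithm with two solutions has competitive ratio at least $R$.
\end{proposition}
\begin{proof}
Take $I_0=(1,1)$, $I_1=(1,1,2\varphi-2)$, and $I_2=(1,1,2\varphi-2,2\varphi)$. Their optimal makespans are $1$, $\varphi$, and $2\varphi$. For $k<\ell$, use $J=I_k$ and the last job of $I_\ell$. For the pairs $(0,1)$, $(0,2)$, and $(1,2)$, condition \eqref{conflict} holds because
$$2\varphi=R(1+\varphi)\ ,\qquad 2+2\varphi=R(1+2\varphi)\ ,\qquad 4\varphi>R\cdot3\varphi\ ,$$
respectively. Thus Lemma \ref{pigeon} applies.
\end{proof}

For the upper bound, let $D_j=R\cdot\OPT_j$. This sequence is non-decreasing, and $D_j\geq W_j/\varphi$. The two solutions are named $A$ and $B$, and a \emph{swap} exchanges their names.

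\medskip
\noindent{\bf The algorithm.} When job $j$ arrives, swap the solutions if $W_j>\varphi W_{j-1}$. Then assign the job in $A$ with threshold $D_j$, and put it entirely on the first machine in $B$.

\medskip
\noindent{\bf Analysis.} Let $a_1,a_2$ and $b_1,b_2$ denote the current loads of the first and second machines in the solutions currently named $A$ and $B$.

\begin{claim}\label{inv}
All assignments are valid, and after job $j$ is assigned,
\begin{equation}\label{three}
a_1\leq D_j\ ,\qquad a_2\leq W_j/\varphi^2\ ,\qquad b_2\leq W_j/\varphi^3\ .
\end{equation}
\end{claim}
\begin{proof}
We use induction, the case $j=0$ being trivial. Consider the moment after the possible swap and before job $j$ is assigned. We show that \eqref{three} holds at this moment, and that $a_2+p_j\leq D_j$.

If there was no swap, \eqref{three} is inherited from step $j-1$. Moreover, $a_1=W_{j-1}-a_2\geq W_{j-1}/\varphi\geq W_j/\varphi^2$, so
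$$a_2+p_j=W_j-a_1\leq W_j/\varphi\leq D_j\ .$$

If there was a swap, then $a_1\leq W_{j-1}$ trivially, while $a_2\leq W_{j-1}/\varphi^3$ and $b_2\leq W_{j-1}/\varphi^2$ by induction. Since $W_{j-1}<W_j/\varphi$, these bounds imply \eqref{three}. Moreover, by $W_j\leq2\cdot\OPT_j$ and $p_j\leq\OPT_j$,
$$a_2+p_j\leq(R-1)W_{j-1}+p_j=(R-1)W_j+(2-R)p_j\leq R\cdot\OPT_j=D_j\ .$$

So $D_j$ is admissible for $A$. By Lemma \ref{wrap}, the assignments are valid and keep $a_1\leq D_j$. By \eqref{rule}, the load $a_2$ either stays the same or becomes $W_j-D_j\leq W_j/\varphi^2$. The load $b_2$ does not change.
\end{proof}

The makespan of $A$ is $a_1\leq R\cdot\OPT_j$. Together with Proposition \ref{lb1}, this proves the first theorem.

\begin{theorem}[Epstein \cite{Eps}]
For deterministic online preemptive scheduling on two identical machines with two solutions, the best possible competitive ratio is $\sqrt5-1$.
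\end{theorem}

\section{Two solutions, decreasing sizes}\label{sor}
In this section inputs are sorted. Let $q=\sqrt{3/2}$ and $R=\frac{2q}{1+q}=6-2\sqrt6$.

\begin{proposition}\label{lb2}
Every algorithm with two solutions has competitive ratio at least $R$ on sorted inputs.
\end{proposition}
\begin{proof}
Take $I_0=(1,1)$, and $I_k=(1,1,2q^k-2)$ for $k=1,2$. These inputs are sorted since $q^k\leq\frac32$, and $\OPT(I_k)=q^k$. For $k<\ell$, use $J=(1,1)$ and the last job of $I_\ell$. Then
$$W(J)+p=2q^\ell=R(q^{\ell-1}+q^\ell)\geq R(q^k+q^\ell)\ ,$$
and Lemma \ref{pigeon} applies.
\end{proof}

For the upper bound, again let $D_j=R\cdot\OPT_j$. For $j\geq2$ we have
\begin{equation}\label{facts}
W_j\leq D_j/q+D_j\qquad\mbox{and}\qquad D_{j-1}\leq D_j\leq\tfrac32\,D_{j-1}\ .
\end{equation}
The first inequality restates $W_j\leq2\cdot\OPT_j$. For the last one, note that $\OPT_j=\max\{p_1,W_j/2\}$, that $\OPT_2=\OPT_1$, and that $p_j\leq W_{j-1}/2$ for $j\geq3$.

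\medskip
\noindent{\bf The algorithm.} When job $j$ arrives, swap the solutions if $j\geq2$ and $D_j>qD_{j-1}$. Then assign the job in $A$ with threshold $D_j$, and in $B$ with threshold $qD_j$.

\medskip
\noindent{\bf Analysis.} We first consider one solution on its own.

\begin{claim}\label{single}
Suppose that each job $j$ of a sorted input is assigned with threshold $T_j$, where $T_1\geq p_1$ and
\begin{equation}\label{cond}
T_{j-1}\leq T_j\qquad\mbox{and}\qquad T_{j-1}+T_j\geq W_j\qquad\mbox{for all } j\geq2\ .
\end{equation}
Then all the thresholds are admissible.
\end{claim}
\begin{proof}
Let $x_j,y_j$ be the loads after job $j$, where $x_0=y_0=0$. The threshold $T_1$ is admissible. Let $j\geq2$, and assume that the earlier thresholds are admissible. Then $x_{j-1}\leq T_{j-1}\leq T_j$, and by \eqref{rule},
$$y_{j-1}+p_j=\max\{y_{j-2}+p_j,\ W_j-T_{j-1}\}\ .$$
As the input is sorted, the first term is at most $y_{j-2}+p_{j-1}\leq T_{j-1}\leq T_j$. The second term is at most $T_j$ by \eqref{cond}.
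\end{proof}

\begin{claim}\label{both}
The thresholds of each of the two solutions, followed through all swaps, satisfy the hypotheses of Claim \ref{single}.
\end{claim}
\begin{proof}
Both initial thresholds are at least $D_1\geq p_1$. Let $j\geq2$. By \eqref{facts}, it suffices to show that each pair $(T_{j-1},T_j)$ is non-decreasing and has sum at least $D_j/q+D_j$.

Without a swap, the two pairs are $(D_{j-1},D_j)$ and $(qD_{j-1},qD_j)$. Both are as required, since $D_j/q\leq D_{j-1}\leq D_j$.

With a swap, the two pairs are $(qD_{j-1},D_j)$ and $(D_{j-1},qD_j)$. By $D_j\leq q^2D_{j-1}$ and the swap condition, we have $D_j/q\leq qD_{j-1}<D_j$, so the first pair is as required. The second pair is also non-decreasing, and its sum exceeds that of the first by $(q-1)(D_j-D_{j-1})\geq0$.
\end{proof}

By the two claims and Lemma \ref{wrap}, both solutions are valid, and the makespan of $A$ after job $j$ is at most $D_j$. Together with Proposition \ref{lb2}, this proves the second theorem.

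\begin{theorem}[Epstein \cite{Eps}]
For deterministic online preemptive scheduling of jobs with non-increasing sizes on two identical machines with two solutions, the best possible competitive ratio is $6-2\sqrt6$.
\end{theorem}

\section{Constant numbers of solutions, decreasing sizes}\label{many}
The proofs of the two main theorems are complete. We now extend the second one to $M\geq1$ solutions. Let $q=(3/2)^{1/M}$, $R=\frac{2q}{1+q}$, and $D_j=R\cdot\OPT_j$, so that \eqref{facts} still holds for sorted inputs. The proof of Proposition \ref{lb2}, with $k=1,\ldots,M$, gives the lower bound $R$.

\medskip
\noindent{\bf The algorithm.} The solutions have ranks $0,\ldots,M-1$. When a job $j\geq2$ arrives, take the least $k\in\{0,\ldots,M-1\}$ with $q^kD_{j-1}\leq D_j\leq q^{k+1}D_{j-1}$, which exists by \eqref{facts}, and reverse the order of the solutions of ranks $0,\ldots,k$. For every $j\geq1$, the solution that now has rank $i$ receives job $j$ with threshold $q^iD_j$.

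\medskip
\noindent{\bf Analysis.} All initial thresholds are at least $p_1$. For $j\geq2$, let $s=q^kD_{j-1}$. Then $D_j/q\leq s\leq D_j$, so $s+D_j\geq W_j$. Consider the solution that had rank $i$ before the reversal. If $i>k$, its pair of thresholds is $(q^iD_{j-1},q^iD_j)$, which is non-decreasing and has sum at least $s+D_j$. If $i\leq k$, its pair is $(s/t,\,tD_j)$, where $t=q^{k-i}\geq1$. This pair is non-decreasing, and its sum is
$$s+D_j+(t-1)(D_j-s/t)\ \geq\ s+D_j\ .$$
So Claim \ref{single} applies to every solution, and the solution of rank $0$ has makespan at most $D_j$.

\begin{theorem}
For deterministic online preemptive scheduling of jobs with non-increasing sizes on two identical machines with $M\geq1$ solutions, the best possible competitive ratio is $2q/(1+q)$, where $q=(3/2)^{1/M}$.
\end{theorem}

For $M=1$ this is the ratio $\frac65$ of \cite{SSW}. In general it is $1+\Theta(1/M)$, which recovers the lower bound $1+\Omega(1/M)$ of \cite{Eps} and shows that its order is tight for sorted inputs.

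\section{Conclusion}
For sorted inputs, one inequality accounts for both the upper and the lower bounds. Two consecutive makespans of a solution must sum to at least the total size, and non-decreasing thresholds of at least $p_1$ with this property can be met. For unsorted inputs this condition is not sufficient, and we have not determined the tight ratio for three or more solutions. We also do not address the questions raised in \cite{Eps} about more machines and about machines with speeds.

\end{document}
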